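# Latent Positions in Random Geometric Graphs on Euclidean Balls with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a graph whose nodes carry independent latent points of the unit ball of $\mathbb R^d$, $d\ge3$, two nodes being joined with probability $f(\langle X_i,X_j\rangle)$. The link $f$ is unknown, measurable and continuous at $0$. The latent law is spherically symmetric and unknown, apart from one number that fixes the scale. We prove that the latent Gram matrix can be estimated consistently if and only if there is no neighbourhood of $0$ on which $f$ is almost everywhere even. If the odd part of $f$ vanishes to order $k$ at $0$, and the latent density is bounded above and below near the origin, the optimal Frobenius rate is $n^{-1/2}$ for $2k<d+2$, and $n^{-(d+2)/(4k)}$ up to logarithms otherwise. One polynomial-time estimator attains all these rates, with no Sobolev regularity, monotonicity or spectral gap. This corrects and strengthens the main theorem of Araya Valdivia (2020), which we show to be false as stated.

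## 1. Introduction

A basic question about a latent space network is whether its geometry can be read from one observed graph. For dot product kernels on the sphere, linear functions are eigenfunctions of the graphon operator. Araya and De Castro [2] and Eldan, Mikulincer and Pieters [6] used this to estimate the latent Gram matrix from $d$ eigenvectors of the adjacency matrix, under eigengap and eigenvalue decay assumptions.

Araya Valdivia [1] studied the model on the Euclidean ball, where varying norms produce heterogeneous degrees. The main theorem of that paper (Theorem 8) asserts that $d$ eigenvectors again estimate the Gram matrix, with error $O(n^{-1/2})$. It assumes that the latent density is proportional to $(1-\|x\|^2)^{\nu-1/2}$, that the link has Sobolev regularity $p>2\nu-1+5d/2$, and that an eigengap is positive. Its proof applies, inside the ball, a Funk–Hecke identity that is valid on the boundary sphere. We will see that under these assumptions there may be no consistent estimator at all.

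We determine when the conclusion of that theorem can be achieved. The answer depends on the behaviour of the link at $0$. In particular, the rate $n^{-1/2}$ holds for every measurable link that has a nonzero derivative at this one point, without an eigengap and without a parametric latent law. For links that are flat at $0$ we find a phase transition, with lower bounds that apply even when the link and the law are known.

The estimator has two stages. The first builds, from the graph, another kernel that does have a suitable eigengap. It uses the $L^2$ version of the similarity distance of Lovász and Szegedy [13], and is inspired by their description of the orbits of a graphon through graph algebras [14]. The second obtains directions from a first moment, as in single-index regression [4, 12]. It then obtains ratios of norms by aligning dilated copies of an unknown curve, as in shape invariant regression [9].

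Parametric rates for latent points of varying norm are known when the link is given, for example linear [3] or logistic [15]. For Gaussian points and a threshold link, Fernandez and Zhu [7] and Mao and Muthukumar [16] obtain mean squared error $O(d\log n/n+1/d)$ in the dense isotropic case, a bound that does not vanish in fixed dimension. With an unknown link, Giraud, Issartel and Verzelen [8] treat one-dimensional latent spaces. Huang, Jiradilok and Mossel [10] reach $n^{-2/(d+5)}$, up to logarithms, for decreasing functions of a Riemannian distance. A dot product kernel on the ball is in general not of that form. We know of no earlier valid consistency result for general unknown links on the ball.

### 1.1 Notation

We write $\mathbb B^d$ for the closed unit ball and $\mathbb S^{d-1}$ for the unit sphere. The function $\omega(u)\propto(1-u^2)^{(d-3)/2}$ is the density of one coordinate of a uniform point of $\mathbb S^{d-1}$. The model is fixed while $n\to\infty$. Constants $c,C>0$, including those implicit in $O_P$, may depend on it. We put $N=\lceil\log_2n\rceil$ and $\varepsilon_n=(\log n)/\sqrt n$.

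## 2. Random geometric graphs on the ball

Throughout, we assume the following.

- The dimension satisfies $d\ge3$.
- The probability measure $\mu$ on $\mathbb B^d$ is spherically symmetric, with an almost everywhere positive density.
- The link $f:[-1,1]\to[0,1]$ is Borel and continuous at $0$.

The points $Y,X_1,X_2,\dots$ are i.i.d. with law $\mu$, and $r_i=\|X_i\|$. We observe a symmetric $n\times n$ matrix $A$ with zero diagonal. Given the points, its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $f(\langle X_i,X_j\rangle)$. As in [1], the target is
$$\mathcal G^*_{ij}=\tfrac1n(1-\delta_{ij})\langle X_i,X_j\rangle .$$

Let $g(t)=(f(t)-f(-t))/2$, and define $0\le\tau_0\le\tau\le1$ by
$$\tau_0=\max\{r: f=f(0)\text{ a.e. on }[-r,r]\},\qquad \tau=\max\{r: g=0\text{ a.e. on }[-r,r]\}.$$
Two further conditions are used only for rates.

- **(D)** Near the origin, the density of $\mu$ lies between two positive constants.
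- **(O$_k$)** The ratio $g(t)/t^k$ has a finite nonzero limit as $t\downarrow0$. Here $k>0$ is real.

The laws $F_\nu$ of [1], with densities proportional to $(1-\|x\|^2)^{\nu-1/2}$, all satisfy (D). If $f'(0)$ exists and is nonzero, then (O$_1$) holds.

### 2.1 Indistinguishable points

Let $W_x=f(\langle x,\cdot\rangle)\in L^2(\mu)$. The degree function, the codegree kernel and the similarity distance are
$$d_W(x)=\int W_x\,d\mu,\qquad U(x,y)=\int W_xW_y\,d\mu,\qquad \rho(x,y)=\|U(x,\cdot)-U(y,\cdot)\|_{L^2(\mu)}.$$

**Lemma 1.** *The map $x\mapsto W_x$ is continuous. For $x\neq y$, the following are equivalent:*

1. *$\rho(x,y)=0$;*
2. *$W_x=W_y$;*
3. *either $\|x\|,\|y\|\le\tau_0$, or $y=-x$ and $\|x\|\le\tau$.*

## 3. Main results

Sections 4 and 5 construct vectors $\hat X_1,\dots,\hat X_n$ from $A$ and $d$ alone. This takes $O(n^3\log^2n)$ arithmetic operations and at most $N$ eigendecompositions. Given $\sigma^2=\mathbb E\|Y\|^2$, we set
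$$\hat{\mathcal G}_{ij}=(1-\delta_{ij})\,\frac{\sigma^2\langle\hat X_i,\hat X_j\rangle}{\sum_l\|\hat X_l\|^2},$$
with $0/0=0$. For $F_\nu$ we have $\sigma^2=d/(d+2\nu+1)$, and the estimator of [1] is also normalized using $\nu$. If $\sigma$ is unknown, the same bounds hold for estimating $\mathcal G^*/\sigma^2$.

**Theorem 2.** *Suppose that $\tau<1$, that is, $f$ is not almost everywhere even.*

*(i) There are random scalar multiples $S_n$ of orthogonal matrices such that, for every fixed $r>\tau$,*
$$\frac1n\sum_{i:\,r_i\ge r}\|S_n\hat X_i-X_i\|^2=O_P\Big(\frac1n\Big),\qquad \max_{i:\,r_i\ge r}\|S_n\hat X_i-X_i\|=O_P\Big(\sqrt{\frac{\log n}n}\Big).$$

*(ii) If $\tau=0$, then $\|\hat{\mathcal G}-\mathcal G^*\|_F\to0$ in probability.*

*(iii) Under (D) and (O$_k$),*
$$\|\hat{\mathcal G}-\mathcal G^*\|_F=\begin{cases}O_P(n^{-1/2})&\text{if }2k<d+2,\\[2pt] O_P\big((\log^2n/n)^{\frac{d+2}{4k}}\big)&\text{if }2k\ge d+2.\end{cases}$$

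The condition in (ii) and the exponents in (iii) cannot be improved.

**Theorem 3.** *In each case below there is $c>0$ with the following property. For all large $n$, every estimator $\tilde{\mathcal G}$, even one that knows $f$ and $\mu$, satisfies*
$$\mathbb P\big(\|\tilde{\mathcal G}-\mathcal G^*\|_F\ge c\,v_n\big)\ge1/72 .$$

*(i) $v_n=1$, if $\tau>0$.*

*(ii) $v_n=n^{-1/2}$, if $0<f(0)<1$ and $f$ is Lipschitz near $0$.*

*(iii) $v_n=n^{-(d+2)/(4k)}$, if $0<f(0)<1$, (D) holds, $|g(t)|\le C|t|^k$ and $2k>d$.*

For example, assume (D), and let $f$ be smooth near $0$ with $0<f(0)<1$. The rate is then determined by the least odd $k$ with $f^{(k)}(0)\ne0$. If there is no such $k$, no polynomial rate is possible.

The two theorems also cover the examples of [1]. Nonconstant logistic links have optimal rate $n^{-1/2}$. The power-law link $\min(\alpha/t^2,1)$ is even, so its Gram matrix cannot be estimated. The same impossibility holds for $\mathbb 1_{t\ge\tau}$ with $0<\tau<1$. In that case Theorem 2(i) still recovers the points beyond any radius $r>\tau$, without knowledge of $\tau$ or $\nu$.

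We now return to the theorem of [1]. Let $P_j^\gamma$ be the Gegenbauer polynomial normalized by $P^\gamma_j(1)=1$. Put $\gamma_\nu=\nu+(d-1)/2$, and let $\pi_\nu$ be the probability measure with density proportional to $(1-t^2)^{\gamma_\nu-1/2}$. The assumptions of [1] concern the numbers $\lambda_j^*=\int fP_j^{\gamma_\nu}d\pi_\nu$. They require polynomial decay of these numbers, and $\Delta^*=\inf_{j\ne1}|\lambda_1^*-\lambda_j^*|>0$.

**Proposition 4.** *Let $\mu=F_\nu$.*

*(i) Every nonconstant, nondecreasing $C^\infty$ link satisfies the assumptions of [1, Theorem 8]. If such a link is constant near $0$, no estimator of $\mathcal G^*$ is consistent.*

*(ii) Let $f(t)=\frac12+\frac14(t+t^3)$. With probability tending to one, every matrix that commutes with $A$ is at Frobenius distance at least $c$ from $\mathcal G^*$.*

Thus a rescaled spectral projector of $A$ can be inconsistent even when Theorem 2 gives the parametric rate.

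## 4. Invariant kernels and their eigensystems

In Sections 4 and 5 we assume $\tau<1$. All proofs are in Appendix B.

### 4.1 Kernels that can be estimated

Start from the three kernels $1$, $d_W(x)$ and $U(x,y)$. Allow sums, rational multiples, transposition, pointwise products, and the composition
$$(\kappa\circ\kappa')(x,y)=\int\kappa(x,z)\kappa'(z,y)\,d\mu(z).$$
Fix once and for all a computable list $\kappa_1,\kappa_2,\dots$ of all resulting expressions. Order it so that each entry is a generator or comes from earlier entries by one operation. These kernels are continuous and $O(d)$-invariant, and they depend on $(x,y)$ only through $(W_x,W_y)$.

The empirical generators are $\mathbf 1\mathbf 1^T$, $A\mathbf 1\mathbf 1^T/n$ and $A^2/n$. Replacing composition by the matrix product divided by $n$ defines a matrix $\hat\kappa_a$ for each $a$.

We also attach a number $L_a$ to each expression. It is $10$ for a generator and is unchanged by transposition. It is $L+L'$ for a sum, $(1+|q|)L$ for multiplication by $q$, and $10LL'$ for a product or a composition.

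**Lemma 5.** *The kernel $\kappa_a$ and the entries of $\hat\kappa_a$ are bounded by $L_a$, and*
$$\mathbb E\,\frac1{n^2}\sum_{i,j}\big((\hat\kappa_a)_{ij}-\kappa_a(X_i,X_j)\big)^2\le \frac{L_a^2}n.$$

Let $\mathcal C$ be the uniform closure of $\{\kappa_a\}$. Let $\mathcal R$ be the set of $w\in C[0,1]$ for which the kernel $(x,y)\mapsto w(\|x\|)$ lies in $\mathcal C$.

**Lemma 6.** *We have $\rho\in\mathcal C$, and $\mathcal R$ consists of all continuous functions that are constant on $[0,\tau_0]$.*

### 4.2 Creating an eigengap

Let $K_m$ be the operator on $L^2(\mu)$ with kernel $(\kappa_m+\kappa_m^T)/2$. Write $\lambda_1\ge\lambda_2\ge\dots\geq0$ for its positive eigenvalues, completed by zeros. Call $m$ *good* if $\lambda_1>0$ and its eigenspace has an orthonormal basis formed by the $d$ coordinates of a field
$$\psi(x)=R(\|x\|)\,x/\|x\|.$$

**Lemma 7.** *Some good index has $\lambda_d-\lambda_{d+1}>1/2$.*

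Fix a good index. For $\kappa\in\mathcal C$, invariance gives
$$\int\kappa(x,y)\psi(y)\,d\mu(y)=R_\kappa(\|x\|)\,x/\|x\|.$$
The profile $R_\kappa$ is continuous, and it vanishes on $[0,\tau]$ by Lemma 1. Put $c_a=2^{-a}/(L_a\sqrt d)$, $R_a=c_aR_{\kappa_a}$ and $\psi_a(x)=R_a(\|x\|)x/\|x\|$. Then $|R_a|\le2^{-a}$.

**Lemma 8.** *If $G\in C[0,1]$ and $\mathbb E[R_a(\|Y\|)G(\|Y\|)]=0$ for all $a$, then $G=0$ on $(\tau,1]$.*

**Step 1 of the estimator.** For $m=1,\dots,N$, let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat K_m=(\hat\kappa_m+\hat\kappa_m^T)/(2n)$. Let the columns of $\hat V$ be its first $d$ orthonormal eigenvectors, and let $\hat\psi(i)$ be the $i$th row of $\sqrt n\,\hat V$. Set
$$\hat\psi_a(i)=\frac{c_a}n\sum_j(\hat\kappa_a)_{ij}\hat\psi(j)\quad(a\le N),\qquad\hat\psi_a=0\quad(a>N).$$
Select the first $m$ for which
$$\hat\lambda_d-\hat\lambda_{d+1}\ge\frac12\qquad\text{and}\qquad\max_a\Big\|\frac1n\sum_i\hat\psi_a(i)\Big\|\le n^{-1/4}.\tag{1}$$
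If there is none, return $\hat X_i=0$ for all $i$.

**Proposition 9.** *There is a constant $m_0$ such that, with probability tending to one, Step 1 selects a good index $m\le m_0$. For each good index there is a random $Q\in O(d)$ with*
$$\zeta:=\sum_{a\ge1}\Big(\frac1n\sum_i\|\hat\psi_a(i)-Q\psi_a(X_i)\|^2\Big)^{1/2}=O_P(n^{-1/2}).\tag{2}$$

Only finitely many indices matter, so in the analysis we fix one good index. The remaining steps are equivariant under $O(d)$, so we also take $Q=\mathrm{Id}$.

## 5. Directions and norms

### 5.1 A common curve

For $a,b\ge1$ and $s,t\in[-1,1]$, define
$$F_a(t)=\mathbb E\big[R_a(\|Y\|)\,g(t\|Y\|)\big],\qquad\varphi_b(v)=2^{-b}v^{2b-1}(1-v^2)_+^d,$$
$$M_{ab}(s)=\int_{-1}^1F_a(sv)\varphi_b(v)\,dv,\qquad B_a(s)=\int_{-1}^1F_a(su)\,u\,\omega(u)\,du.$$
We regard $M=(M_{ab})$ as an odd curve in $\ell^\infty$. It vanishes on $[-\tau,\tau]$. With $\operatorname{rel}(s,s')=|s-s'|/(|s|\vee|s'|)$, put
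$$\gamma(r)=\inf_{s\ne s',\ |s|\vee|s'|\ge r}\frac{\|M(s)-M(s')\|_\infty}{\operatorname{rel}(s,s')},\qquad\beta(r)=\sup_a|B_a(r)|,\qquad\bar g(r)=\mathbb E|g(rY_1)|,$$
where $Y_1$ is the first coordinate of $Y$.

**Lemma 10.** *The functions $M,\beta,\bar g$ are continuous, and $|sM_{ab}'(s)|\le C$ for $s\neq0$. For $\tau<r\le 1$ we have $\gamma(r)>0$ and $\beta(r)>0$. Under (O$_k$), we have $\gamma(r)\wedge\beta(r)\ge cr^k$ and $\bar g(r)\le Cr^k$ on $(0,1]$.*

For $q\in[1/8,1]$, $\xi\in\mathbb S^{d-1}$ and $p\in\mathbb R^d$, let
$$\chi_{b,q}(u)=\frac{\varphi_b(u/q)}{q\,\omega(u)},\qquad\Xi_{b,q,\xi}(p)=\|p\|\,\chi_{b,q}\big(\langle\xi,p/\|p\|\rangle\big).$$
We extend these by zero at $u=\pm1$ and at $p=0$.

**Step 2.** Let $\xi_i$ be the direction of the longest of the vectors $V_i(a)=\frac1n\sum_jA_{ij}\hat\psi_a(j)$, chosen arbitrarily if they all vanish. Set
$$\hat M_i(q)_{ab}=\frac1n\sum_jA_{ij}\,\Xi_{b,q,\xi_i}(\hat\psi_a(j))\qquad(a,b\le N),$$
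with all other coordinates zero.

The vector $\xi_i$ estimates the direction of $X_i$ only up to sign. We therefore write $X_i=s_i\theta_i$, where $s_i=\pm r_i$ and $\theta_i$ is a unit vector with $\langle\theta_i,\xi_i\rangle\ge0$.

**Lemma 11.** *There are random variables $e_i=\zeta+n^{-1}+e_i'$, with $e_i'\geq 0$, such that*
$$\mathbb P\big(e_i'>C\sqrt{(1+t)/n}\ \big|\ X_i\big)\le e^{-t}\qquad(t>0),\tag{3}$$
$$\|\xi_i-\theta_i\|\le C\big(1\wedge e_i/\beta(r_i)\big),\qquad\sup_q\|\hat M_i(q)-M(qs_i)\|_\infty\le Ce_i+C\bar g(r_i)\|\xi_i-\theta_i\|.\tag{4}$$

### 5.2 Aligning the curves

Each node thus provides a noisy dilation of the same unknown curve. For $t\in n^{-1}\mathbb Z$ with $1/8\le|t|\le8$, put
$$D_{ij}(t)=\big\|\hat M_i(1\wedge|t|^{-1})-\operatorname{sgn}(t)\hat M_j(1\wedge|t|)\big\|_\infty .$$
Let $t_{ij}$ be a minimizer; it estimates $s_i/s_j$. We say that $i$ *matches* $j$ if $D_{ij}(t_{ij})\le\varepsilon_n$ and $1/7\le|t_{ij}|\le7$.

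**Step 3.** Each of the two loops below is stopped after at most $N$ rounds.

1. Let $o$ be the least index with $\|\hat M_o(1)\|_\infty\ge\frac12\max_i\|\hat M_i(1)\|_\infty$.
2. While some $i$ matches $o$ with $|t_{io}|\ge5$, replace $o$ by the least $i$ that matches $o$ with $|t_{io}|\ge2$. Call the result $o_0$, and set $z_0=1$.
3. As long as one exists, let $o_{l+1}$ be the least $i$ that matches $o_l$ with $1/4\le|t_{io_l}|\le1/2$. Set $z_{l+1}=t_{o_{l+1}o_l}z_l$.
4. For each $i$, take the least $l$ such that $i$ matches $o_l$, and return $\hat X_i=t_{io_l}z_l\xi_i$. If there is no such $l$, return $\hat X_i=0$.

The radii of the reference nodes $o_l$ decrease geometrically, so their errors accumulate as a geometric series. Choosing least indices avoids a union bound over all $n$ possible references. This is why no logarithm appears in the parametric rate.

## 6. Conclusions and future work

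On the ball, the odd part of the link near $0$ decides whether the Gram matrix can be estimated. For links smooth near $0$ with $0<f(0)<1$, and under (D), it also determines the optimal exponent. Ignorance of the link and of the radial law does not change that exponent.

The results have three limitations. First, the constants and the required sample size depend on $(f,\mu)$ in a non-explicit way, and the search in Step 1 is not meant to be practical. Second, a logarithmic gap remains when $2k\ge d+2$. Third, the assumption $d\ge3$ is needed for the test (1) to certify a good index. For $d=2$ the proofs apply if a good index, which does not depend on $n$, is supplied. Sparse graphs and latent laws without spherical symmetry are left for future work.

## Appendix A. Useful results

**A1. Empirical spectra** [11, Theorem 3.1]. Let $\kappa\in L^2(\mu\otimes\mu)$ be symmetric. The spectrum of $((1-\delta_{ij})\kappa(X_i,X_j)/n)_{i,j}$ converges almost surely to that of the integral operator. Both spectra are completed by zeros, and the distance is $\ell^2$ up to rearrangement.

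**A2. Spherical harmonics** [5, Chapter 1]. We have $L^2(\mathbb S^{d-1})=\bigoplus_\ell\mathcal H_\ell$, where the $\mathcal H_\ell$ are inequivalent, absolutely irreducible representations of $O(d)$. The space $\mathcal H_1$ consists of the linear functions, and $\dim\mathcal H_\ell>d$ for $\ell\ge2$, $d\ge3$. A kernel $h(\langle\theta,\eta\rangle)$ acts on $\mathcal H_\ell$ as the scalar $\int hP_\ell\,\omega$. Here $P_\ell$ is a polynomial with $P_\ell(1)=1$ and $P_\ell'(1)=\ell(\ell+d-2)/(d-1)$.

**A3. Empirical processes.** Suppose a uniformly bounded class of functions has supremum-norm covering numbers at most $(C/\epsilon)^C$. For $n$ i.i.d. observations, the largest deviation of an empirical mean from its expectation exceeds $C'\sqrt{(1+t)/n}$ with probability at most $e^{-t}$. This combines Dudley's inequality with the bounded differences inequality [17].

**A4. Abel's equation.** If $h$ is bounded, $p>0$, and $\int_0^th(v)(t-v)^{p-1}dv=0$ for all $t\le t_0$, then $h=0$ a.e. on $[0,t_0]$. Indeed, a further fractional integration shows that an iterated primitive of $h$ vanishes.

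## Appendix B. Proofs

### Proof of Lemma 1

For $x$ bounded away from $0$, the image of Lebesgue measure on $\mathbb B^d$ under $y\mapsto\langle x,y\rangle$ has uniformly bounded density. Approximating $f$ in $L^1$ by continuous functions shows that $x\mapsto W_x$ is continuous in Lebesgue measure at each $x\ne0$. By absolute continuity and boundedness, it is continuous in $L^2(\mu)$. At $x=0$, use the continuity of $f$ at $0$.

Let $Th(x)=\int W_xh\,d\mu$. This function of $x$ is continuous, so $h\in\ker T$ implies $h\perp W_x$ for every $x$. Since $\rho(x,y)=\|T(W_x-W_y)\|$, statements 1 and 2 are equivalent. Statement 3 clearly implies 2.

Conversely, let $W_x=W_y$ with $\|y\|\le\|x\|$. If $x$ and $y$ are linearly independent, then $f(t)=f(t')$ for almost every $(t,t')$ in the open ellipse $\{(\langle x,z\rangle,\langle y,z\rangle):\|z\|<1\}$. Fubini's theorem on small rectangles shows that $f$ is locally a.e. constant on $(-\|x\|,\|x\|)$. Hence it is a.e. constant there, and $\|x\|\le\tau_0$.

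If $y=\lambda x$, then $f(t)=f(\lambda t)$ a.e. on this interval. For $\lambda=-1$ this gives $\|x\|\le\tau$. For $|\lambda|<1$, iteration and continuity at $0$ give $\|x\|\le\tau_0$. ∎

### Proof of Lemma 5

The uniform bounds are immediate. For $i\ne j$, given $X_i$ and $X_j$, the entry $(A^2)_{ij}$ is a sum of $n-2$ independent Bernoulli variables of mean $U(X_i,X_j)$. The diagonal contributes at most $1/n$ to the mean square. This proves the bound for $U$, and $d_W$ is treated in the same way.

We continue by induction, using the norm $(\mathbb E\|\cdot\|_F^2/n^2)^{1/2}$. Sums, multiples and transposition are immediate. In a product or a composition, replacing the two estimated factors by the sampled kernels costs at most $2LL'/\sqrt n$. For a composition there remains
$$\frac1n\sum_l\kappa(X_i,X_l)\kappa'(X_l,X_j)-(\kappa\circ\kappa')(X_i,X_j).$$
Conditioning on $X_i,X_j$ bounds its $L^2$ norm by $LL'(n^{-1/2}+4/n)$. The total is at most $7LL'/\sqrt n$. ∎

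### Proof of Lemma 6

The space $\mathcal C$ is stable under all our operations and under real multiples. By Weierstrass' theorem, it also contains continuous functions of its elements. With $U^2$ denoting the pointwise square,
$$\rho^2=U^2\circ1+1\circ U^2-2\,U\circ U,\qquad\rho(x,0)^2=\int\big(U(x,z)-f(0)d_W(z)\big)^2d\mu(z).$$
Hence $\rho\in\mathcal C$, and the closed unital algebra $\mathcal R$ contains a function whose zero set is $[0,\tau_0]$. All elements of $\mathcal R$ are constant on that interval.

Write $r\sim r'$ if $w(r)=w(r')$ for all $w\in\mathcal R$. By the Stone–Weierstrass theorem, it suffices to show that this closed equivalence relation is equality on $[\tau_0,1]$. Put
$$\delta(r,s)=\min\{\rho(x,y):\|x\|=r,\ \|y\|=s\}.$$
This function is continuous. By Lemma 1, on $[\tau_0,1]^2$ it vanishes exactly on the diagonal.

*Claim: if $r\sim r'$ and $\delta(r,s)<\epsilon$, then some $s'\sim s$ has $\delta(r',s')\le\epsilon$.*

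Otherwise, by compactness, there is a nonnegative $w\in\mathcal R$ with $w(s)>0$ that vanishes on $\{s':\delta(r',s')\le\epsilon\}$. The radial function
$$x\mapsto\int(\epsilon-\rho(x,y))_+\,w(\|y\|)\,d\mu(y)$$
defines an element of $\mathcal R$. It is positive at radius $r$ and zero at radius $r'$, which contradicts $r\sim r'$. This proves the claim.

For $r\in[\tau_0,1]$, let $r^+$ be the largest element of its class. The map $r\mapsto r^+$ is upper semicontinuous because the relation is closed. If $s_j\to r$, the claim gives $s_j'\sim s_j$ with $\delta(r^+,s_j')\to0$. We may take $s_j'\ge\tau_0$, and then $s_j'\to r^+$. So the map is also lower semicontinuous.

This continuous map fixes $\tau_0$ and $1$, hence it is onto $[\tau_0,1]$. It is also idempotent, so it is the identity. Every class in $[\tau_0,1]$ is therefore a single point. ∎

### Proof of Lemma 7

Let $H_\epsilon$ be the operator on $L^2(\mathbb S^{d-1})$ with kernel $(\epsilon-\rho(\theta,\eta))_+=h_\epsilon(\langle\theta,\eta\rangle)$. Since $\tau<1$, Lemma 1 shows that the support of $h_\epsilon$ shrinks to $\{1\}$ as $\epsilon\to0$. For fixed $\ell\ne1$, the difference $P_\ell-P_1$ has a strict constant sign just to the left of $1$, by A2. So for small $\epsilon$ the eigenvalue of $H_\epsilon$ on $\mathcal H_1$ is positive and differs from its eigenvalue on $\mathcal H_\ell$.

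Choose $\epsilon$ so that the eigenvalue on $\mathcal H_1$ is positive. By compactness of $H_\epsilon$, only finitely many other $\mathcal H_\ell$ share it. Choose $\epsilon'$ small enough to separate $\mathcal H_1$ from these. The projector $\Pi$ onto $\mathcal H_1$ is then a product of two spectral projectors for nonzero eigenvalues. Hence it is a norm limit of polynomials in $H_\epsilon,H_{\epsilon'}$ without constant term.

By Lemma 6, there are $w\in\mathcal R$ supported arbitrarily close to $1$ with $\mathbb E\,w(\|Y\|)^2=1$. The map $J\phi(x)=w(\|x\|)\phi(x/\|x\|)$ is an isometry into $L^2(\mu)$. The kernel
$$w(\|x\|)\,(\epsilon-\rho(x,y))_+\,w(\|y\|)$$
belongs to $\mathcal C$. By uniform continuity of $\rho$, its Hilbert–Schmidt distance to $JH_\epsilon J^*$ tends to zero as the support of $w$ shrinks. The same holds for $\epsilon'$.

Choose first the polynomial and then $w$. It follows that some $K_m$ is within $1/10$, in operator norm, of the rank-$d$ projector $J\Pi J^*$. In particular $\lambda_{d+1}\le1/10$.

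By invariance, $K_m$ preserves each of the $d$ spaces $\{R(\|x\|)x_j/\|x\|\}$ and acts on the profile $R$ in the same way in each. Testing with $R=w$ shows that this action has an eigenvalue of at least $9/10$. Thus $m$ is good, with gap at least $4/5$. ∎

### Proof of Lemma 8

Let $\mathcal I=\{R_\kappa:\kappa\in\mathcal C\}$. We have $\mathcal R\mathcal I\subset\mathcal I$, and $\mathcal I\subset\mathcal R$ by Lemma 6. By density, the assumption holds for every element of $\mathcal I$.

If $P\in\mathcal I$, then $GP\in\mathcal R$, so $GP^2\in\mathcal I$. Hence $\mathbb E[(G^2P^2)(\|Y\|)]=0$, and $GP=0$. It remains to show that
$$Z=\{r\in(\tau,1]:P(r)\ne0\text{ for some }P\in\mathcal I\}$$
is all of $(\tau,1]$. This set is relatively open. It is nonempty because $R\in\mathcal I$.

Let $r>\tau$ be a limit point of $Z$, and let $\|x\|=r$. By Lemma 1 and compactness, there is $\epsilon>0$ such that $\rho(x,y)<\epsilon$ implies $\langle x,y\rangle>0$. Take $s\in Z$ with $\rho(x,sx/r)<\epsilon$, and $P\in\mathcal I$ with $P(s)\ne0$. Applying the kernel $(\epsilon-\rho)_+$ to the field with profile $P^2\in\mathcal I$ gives an element of $\mathcal I$. Its value at $r$ is
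$$\int(\epsilon-\rho(x,y))_+\,P(\|y\|)^2\,\frac{\langle x,y\rangle}{\|x\|\|y\|}\,d\mu(y)>0.$$
So $Z$ is also relatively closed, and connectedness finishes the proof. ∎

### Proof of Proposition 9

Fix $m$. By A1, Lemma 5 and Weyl's inequality, $(\hat\lambda_j)_+\to\lambda_j$ in probability for each $j$. Since $\|\hat K_m\|_F\le L_m$, we also have $\hat\lambda_j\ge-L_m/\sqrt{n-j+1}$. Hence $\hat\lambda_j\to\lambda_j$. If $\lambda_d=\lambda_{d+1}$, then $m$ is rejected with probability tending to one.

Suppose that $\lambda_d>\lambda_{d+1}$. Whether or not $m$ is good, let $\psi$ be the vector of the first $d$ orthonormal eigenfunctions, which are continuous. Put $\psi_a=c_a\int\kappa_a(\cdot,y)\psi(y)\,d\mu(y)$. Let $\Psi$ have rows $\psi(X_i)^T/\sqrt n$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Lemma 5 and the variance computation in its proof give
$$\|\hat K_m\Psi-\Psi\Lambda\|_F+\|\Psi^T\Psi-\mathrm{Id}\|_F=O_P(n^{-1/2}).$$

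We now use the Davis–Kahan argument. With probability tending to one, $\hat\lambda_j\le\lambda_d-c$ for all $j>d$. Expanding the columns of $\Psi$ in eigenvectors of $\hat K_m$ then gives $\|\Psi-\hat V\hat V^T\Psi\|_F=O_P(n^{-1/2})$. So $\hat V^T\Psi$ is within $O_P(n^{-1/2})$ of its orthogonal polar factor $Q$, and $\|\hat V-\Psi Q^T\|_F=O_P(n^{-1/2})$.

In the definition of $\hat\psi_a$, replace successively $\hat\psi$ by $Q\psi$, then $\hat\kappa_a$ by $\kappa_a$, and then the average by an integral. In root mean square, the first change costs at most $2^{-a}\|\hat V-\Psi Q^T\|_F$. The other two have expected cost at most $C2^{-a}n^{-1/2}$. The indices $a>N$ contribute at most $1/n$ in total. This proves (2). It also follows that
$$\max_a\Big\|\frac1n\sum_i\hat\psi_a(i)-Q\int\psi_a\,d\mu\Big\|=O_P(n^{-1/2}).$$

If $m$ is good, all these integrals vanish by oddness. The second test in (1) is then passed with probability tending to one.

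Suppose that $m$ is not good. The span of the coordinates of $\psi$ is an invariant space of dimension $d$. If it contained no nonzero radial function, A2 and Schur's lemma would make it a single eigenspace of the form $R(\|x\|)\mathcal H_1$, and $m$ would be good. So it contains a nonzero radial function $w(\|x\|)=\langle v,\psi(x)\rangle$.

This function is continuous and constant on the ball of radius $\tau_0$, so $w\in\mathcal R$. For $\kappa_a(x,y)$ uniformly close to $w(\|y\|)$, we get $\langle v,\int\psi_a\,d\mu\rangle>0$. Thus $m$ fails the second test with probability tending to one.

Finally, take for $m_0$ the index from Lemma 7, and apply these conclusions to the finitely many $m\le m_0$. ∎

### Proof of Lemma 10

The function $F_a$ is odd, is bounded by $2^{-a}$, and tends to zero at $0$. For $s>0$ we have $M_{ab}(s)=s^{-1}\int F_a(t)\varphi_b(t/s)\,dt$. So $M_{ab}$ is $C^1$ on $(0,1]$, with
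$$sM_{ab}'(s)=-\int_{-1}^1F_a(sv)\,(v\varphi_b(v))'\,dv.\tag{5}$$
This gives the derivative bound. Each $M_{ab}$ is continuous and bounded by $2^{1-a-b}$, so $M$ is continuous. By spherical symmetry,
$$\int W_x\psi_a\,d\mu=B_a(\|x\|)\,x/\|x\|.\tag{6}$$
Continuity of $\beta$, and of $\bar g(\|x\|)=\frac12\|W_x-W_{-x}\|_{L^1(\mu)}$, now follows from Lemma 1.

*Positivity of $\beta$.* We have $B_a(r)=\mathbb E[R_a(\|Y\|)G(r\|Y\|)]$, where $G(t)=\int g(tu)u\,\omega(u)\,du$ is continuous. If $\beta(r)=0$, Lemma 8 gives $G=0$ on $(r\tau,r]$. Also $G=0$ on $[0,\tau]$. Hence
$$\int_0^tg(v)\,v\,(t^2-v^2)^{(d-3)/2}dv=0\qquad(t\le r).$$
By A4 in the variable $v^2$, we get $r\le\tau$.

*Positivity of $\gamma$.* Suppose that $\gamma(r)=0$ for some $r>\tau$. By oddness and compactness, there is a sequence $(s_j,\lambda_j)\to(s,\lambda)\in[r,1]\times[-1,1]$ with
$$\|M(s_j)-M(\lambda_js_j)\|_\infty/(1-\lambda_j)\to0.$$

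If $\lambda<1$, then $M(s)=M(\lambda s)$. Density of odd polynomials gives $F_a(sv)=F_a(\lambda sv)$ for a.e. $v\in(-1,1)$. Hence $F_a=0$ a.e. on $(-s,s)$, by oddness if $\lambda=-1$ and by iteration if $|\lambda|<1$.

If $\lambda=1$, then $M_{ab}'(s)=0$ for all $a,b$. By (5) and polynomial approximation in $C^1$, we have $\int_0^1F_a(sv)\phi'(v)\,dv=0$ for every $\phi\in C_c^1(0,1)$. So $F_a$ is a.e. constant on $(0,s)$. The constant is zero, by the limit at $0$.

In both cases $M(s)=0$. Now $M_{ab}(s)=\mathbb E[R_a(\|Y\|)G_b(s\|Y\|)]$, where $G_b(t)=\int g(tv)\varphi_b(v)\,dv$ is continuous. Lemma 8 gives $G_b(s)=0$ for all $b$. So $g=0$ a.e. on $(-s,s)$, contradicting $s>\tau$.

*Under (O$_k$).* The bound on $\bar g$ is clear. As $t\downarrow0$, the ratio $F_a(t)/t^k$ tends to a fixed nonzero multiple of $\mathbb E[R_a(\|Y\|)\|Y\|^k]$. By Lemma 8 this is nonzero for some $a$. For that $a$, dominated convergence and (5) give, as $s\downarrow0$,
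$$B_a(s)\sim c_1s^k,\qquad M_{a1}(s)\sim c_2s^k,\qquad M_{a1}'(s)\sim kc_2s^{k-1},\qquad c_1c_2\ne0.$$
For small $s>0$, it follows that $|M_{a1}(s)-M_{a1}(\lambda s)|\ge cs^k(1-\lambda)$ for all $\lambda\in[-1,1)$. For $\lambda\ge0$, integrate the derivative; for $\lambda<0$, use oddness. Radii bounded away from zero are covered by the positivity already proved. ∎

### Proof of Lemma 11

Since $(1-u^2/q^2)_+\le1-u^2$, we have $|\chi_{b,q}|\le C2^{-b}$, and $\chi_{b,q}(u)$ is Lipschitz in $(u,q)$, uniformly in $b$. Thus $\Xi_{b,q,\xi}(p)$ is uniformly Lipschitz in $(p,q,\xi)$ for $\|p\|\le1$. All values of $\psi_a$ and $\hat\psi_a$ lie in this ball.

Consider the class of all functions $h=\langle\xi,\psi_a\rangle$ and $h=\Xi_{b,q,\xi}\circ\psi_a$. Those with $a$ or $b$ larger than $C\log(2/\epsilon)$ are bounded by $\epsilon$. So the class has polynomial covering numbers. Put
$$e_i'=\sup_h\Big|\frac1n\sum_jA_{ij}h(X_j)-\int W_{X_i}h\,d\mu\Big|.$$
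Given $X_i$, the pairs $(X_j,A_{ij})$, $j\ne i$, are i.i.d., so A3 gives (3). Because $|A_{ij}|\le1$, replacing $\psi_a(X_j)$ by $\hat\psi_a(j)$ changes any of these averages by at most $C\zeta$. This last step uses no independence.

By (6), $\|V_i(a)-B_a(r_i)X_i/r_i\|\le Ce_i$ for all $a$. If $Ce_i\le\beta(r_i)/4$, the longest $V_i(a)$ has $|B_a(r_i)|\ge\beta(r_i)/2$, and the first bound in (4) follows. Otherwise that bound is trivial.

Since $\chi_{b,q}$ is odd,
$$\Xi_{b,q,\xi}(\psi_a(y))=R_a(\|y\|)\,\chi_{b,q}(\langle\xi,y/\|y\|\rangle).$$
This is odd in $y$. Its integral against $W_{X_i}$ therefore involves only $g$, and is $C\bar g(r_i)$-Lipschitz in $\xi$. At $\xi=\theta_i$ the integral equals
$$\int F_a(s_iu)\chi_{b,q}(u)\,\omega(u)\,du=M_{ab}(qs_i).$$
The omitted coordinates of $M$ are $O(1/n)$. This proves the second bound in (4). ∎

### Proof of Theorem 2

Let $M^*=\max_s\|M(s)\|_\infty>0$, and let $r_*$ be the least $s\ge0$ with $\|M(s)\|_\infty\ge M^*/3$. Then $r_*>\tau$. We treat two choices of a cutoff radius $r$ together.

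- *Case I:* $r\in(\tau,r_*]$ is fixed.
- *Case II:* (D) and (O$_k$) hold, and $r=C_1(\varepsilon_n^{1/k}+n^{-1/(d+1)})$ with $C_1$ large.

**The event on which we work.** Let $I(u)$ be the least $m$ such that every interval $[v,1.1v]\subset[u,1]$ contains one of $r_1,\dots,r_m$. Each such interval contains a cell $[1.04^{-j-1},1.04^{-j}]$, so $I(u)$ is almost surely finite. Under (D), the $j$th cell has probability at least $c\,1.04^{-jd}$. It is therefore missed by the first $\lceil C\,1.04^{j(d+1)}\rceil$ radii with probability at most $\exp(-cC\,1.04^j)$.

Fix $\alpha>0$. Constants may now depend on $\alpha$, and in Case I on $r$. By the preceding paragraph, (2), (3) and union bounds, the following hold with probability at least $1-\alpha$ for large $n$.

- For all $i\le n$, $e_i\le C\sqrt{\log(2i)/n}$.
- Some $i\le C$ has $\|M(r_i)\|_\infty\ge0.9M^*$.
- In Case I, $I(r)\le C$. In Case II, $I(u)\le Cu^{-d-1}$ for all $u\in(0,1]$.

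Put $E_i=\sup_q\|\hat M_i(q)-M(qs_i)\|_\infty+C_0/n$, with $C_0$ a large constant. By (4) and Lemma 10, $E_i\le Ce_i$ when $r_i\ge r$ in Case I, and for all $i$ in Case II.

In Case I we also have $\max_iE_i\to0$. Indeed, $\bar g$ is uniformly small on $[0,\tau+\eta]$ for small $\eta$, while $\beta$ is bounded below on $[\tau+\eta,1]$. So in both cases, for large $n$,
$$\varepsilon_n+2\max_iE_i\le\frac{\gamma(r)}{100},\qquad\max_{i:\,r_i\ge r}E_i\le\frac{\varepsilon_n}2,\qquad I(r)\le n.\tag{7}$$

**Comparing two nodes.** Let $r_j\ge r$. We prove three facts.

(a) If $D_{ij}(t_{ij})\le\varepsilon_n$ and $r_i\vee|t_{ij}|r_j\ge r$, then $\operatorname{rel}(s_i,t_{ij}s_j)\le1/100$.

(b) If $r_i\ge r$ and $r_i/r_j\in[1/6,6]$, then $i$ matches $j$.

(c) If $r_i\ge r$ and $i$ matches $j$, then $|t_{ij}s_j/s_i-1|\le3(E_i+E_j)/\gamma(r_i\wedge r_j)$.

For a grid point $t$, put $p=s_i/(1\vee|t|)$ and $p'=ts_j/(1\vee|t|)$. Then $\operatorname{rel}(p,p')=\operatorname{rel}(s_i,ts_j)$, and
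$$\big|D_{ij}(t)-\|M(p)-M(p')\|_\infty\big|\le E_i+E_j-2C_0/n.\tag{8}$$
In (a) we have $|p|\vee|p'|\ge r$ at $t=t_{ij}$. This holds by assumption if $|t|\le1$, and because $|p'|=r_j$ otherwise. So (a) follows from (7), (8) and the definition of $\gamma$.

Suppose next that $r_i/r_j\in[1/7.5,7.5]$. At the grid point nearest to $s_i/s_j$, the derivative bound in Lemma 10 gives $\|M(p)-M(p')\|_\infty\le C_0/n$. Hence
$$D_{ij}(t_{ij})\le E_i+E_j.\tag{9}$$
Together with (7) and (a), this proves (b).

In (c), fact (a) shows that (9) applies. By (8), $\|M(p)-M(p')\|_\infty\le2(E_i+E_j)$ at $t=t_{ij}$. Since $|p|\vee|p'|\ge r_i\wedge r_j$, fact (c) follows.

**The reference nodes.** Since $\max_iE_i\to0$, the initial node $o$ has $o\le C$ and $r_o\ge r_*$.

Consider the first loop. By (a), a replacement occurs only if $r_o\le1/4.9$, and it multiplies the radius by at least $1.9$. When it occurs, some node of index at most $I(r_*)$ has radius in $[3r_o,3.3r_o]$. That node is eligible by (a) and (b), so the new index is at most $I(r_*)$. Conversely, if $r_o\le1/6$, a node with radius in $[5.2r_o,5.72r_o]$ forces a replacement. The loop therefore ends after a bounded number of rounds, with
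$$o_0\le C,\qquad r_{o_0}\ge r_*\vee\tfrac16.$$

Consider the second loop, and suppose that $r_{o_l}\ge5r$. There is a node with radius in $[0.3r_{o_l},0.33r_{o_l}]$, and it is eligible. Using (a) for the selected node, we obtain
$$o_{l+1}\le I(r_{o_l}/5),\qquad0.24\le r_{o_{l+1}}/r_{o_l}\le0.51.\tag{10}$$
Let $l^*$ be the first $l$ with $r_{o_l}<5r$. It is reached within $N$ rounds because $0.51^N<r$, and $r_{o_{l^*}}\ge r$. By (b), every node with $r_i\ge r$ matches some $o_l$ with $l\le l^*$.

**Nodes beyond the cutoff.** Take $S_n=s_{o_0}\mathrm{Id}$, which is $s_{o_0}Q^T$ in the original coordinates. Let $r_i\ge r$, and let $o_l$ be the reference used for $i$. Then $l\le l^*$, $r_i/r_{o_l}\in[1/8,8]$, and
$$\frac{s_{o_0}t_{io_l}z_l}{s_i}=\frac{t_{io_l}s_{o_l}}{s_i}\prod_{m<l}\frac{t_{o_{m+1}o_m}s_{o_m}}{s_{o_{m+1}}}.\tag{11}$$
Each factor is controlled by (c).

In Case I, the number of factors and the indices $o_m$ are bounded. So (11) equals $1+O(e_i+n^{-1/2})$. With (4), this gives
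$$\|S_n\hat X_i-X_i\|\le C(e_i+n^{-1/2}).$$
By (2) and (3), $\frac1n\sum_ie_i^2=O_P(1/n)$ and $\max_ie_i=O_P(\sqrt{\log n/n})$. This proves (i) for $r\le r_*$, and hence for all $r>\tau$.

In Case II, (10) gives $o_m\le Cr_{o_m}^{-d-1}$, so $e_{o_m}\le C\sqrt{\log(2/r_{o_m})/n}$. The radii decrease geometrically. The deviations from $1$ of the factors in (11) therefore sum to at most
$$Cr_i^{-k}\Big(e_i+\sqrt{\log(2/r_i)/n}\Big)\le C/\sqrt{\log n}.$$
With (4), we conclude that
$$\|S_n\hat X_i-X_i\|\le Cr_i^{1-k}\Big(e_i+\sqrt{\log(2/r_i)/n}\Big).\tag{12}$$
In both cases, the same estimates give $|s_{o_0}z_l|\le2r_{o_l}$ for $l\le l^*$.

**Nodes inside the cutoff.** Let $r_i<r$. If its reference is $o_l$ with $l\le l^*$, then (a) forces $|t_{io_l}|r_{o_l}\le2r$, so $\|S_n\hat X_i\|\le4r$. If its reference comes later, then $\|S_n\hat X_i\|\le7|s_{o_0}z_{l^*}|\le70r$. If it has no reference, $\hat X_i=0$. In every case,
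$$\|S_n\hat X_i-X_i\|\le71r.\tag{13}$$

**Conclusion.** Put $\eta_n^2=\frac1n\sum_i\|S_n\hat X_i-X_i\|^2$. If $\tau=0$, then (i) and (13), with $r$ arbitrarily small, show that $\eta_n\to0$ in probability.

In Case II, combine (12), (13), (D) and $\mathbb E[(e_i')^2\mid X_i]\le C/n$. By Markov's inequality, with probability at least $1-2\alpha$,
$$\eta_n^2\le Cr^{d+2}+\frac Cn\int_r^1u^{d+1-2k}\log(2/u)\,du.$$
If $2k<d+2$, the integral is bounded and $r^{d+2}=o(1/n)$. If $2k\ge d+2$, then $r\asymp\varepsilon_n^{1/k}$, and the second term is at most $C\varepsilon_n^2r^{d+2-2k}\le Cr^{d+2}$. So $\eta_n$ has the rates stated in (iii).

Finally, let $\mathbf X$ and $\mathbf Z$ have rows $X_i^T$ and $(S_n\hat X_i)^T$. The matrix $\hat{\mathcal G}$ is the off-diagonal part of $\sigma^2\mathbf Z\mathbf Z^T/\|\mathbf Z\|_F^2$. Hence
$$\|\hat{\mathcal G}-\mathcal G^*\|_F\le4\sigma^2\frac{\|\mathbf Z-\mathbf X\|_F}{\|\mathbf X\|_F}+\Big|\sigma^2-\frac{\|\mathbf X\|_F^2}n\Big|=O_P(\eta_n+n^{-1/2}).$$
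This proves (ii) and (iii). ∎

### Proof of Theorem 3

We apply Le Cam's two-point argument to each row. Let $\mathbb P_x$ be the law of $(A,(X_j)_{j\ne i})$ given $X_i=x$. Suppose that an orthogonal matrix $\Gamma$ and a set $\Omega=\Gamma\Omega$ satisfy $n\mu(\Omega)\ge1$ and
$$\|\Gamma x-x\|\ge\delta,\qquad\operatorname{TV}(\mathbb P_x,\mathbb P_{\Gamma x})\le\tfrac14\qquad(x\in\Omega).$$
Put $\ell_i(x)^2=\frac1n\sum_{j\ne i}(n\tilde{\mathcal G}_{ij}-\langle x,X_j\rangle)^2$. Then $\|\tilde{\mathcal G}-\mathcal G^*\|_F^2\ge\frac1n\sum_i\ell_i(X_i)^2$.

With probability $1-o(1)$ we have $\frac1n\sum_{j\ne i}X_jX_j^T\succeq4c^2\,\mathrm{Id}$. On this event, $\ell_i(x)+\ell_i(\Gamma x)\ge2c\delta$. Therefore
$$\mathbb P_x(\ell_i(x)\ge c\delta)+\mathbb P_{\Gamma x}(\ell_i(\Gamma x)\ge c\delta)\ge\tfrac34-o(1).$$

Let $Z$ count the indices with $X_i\in\Omega$ and $\ell_i(X_i)\ge c\delta$. Integrating over $\Omega$, and using the invariance of $\mu$, gives $\mathbb EZ\ge n\mu(\Omega)/3$. Comparison with a binomial variable gives $\mathbb EZ^2\le2(n\mu(\Omega))^2$. By the Paley–Zygmund inequality, with probability at least $1/72$,
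$$\|\tilde{\mathcal G}-\mathcal G^*\|_F^2\ge c^2\delta^2\mu(\Omega)/6.$$

For (i), take $\Gamma=-\mathrm{Id}$ and $\Omega=\{\tau/2\le\|x\|\le\tau\}$. The two laws then coincide.

For (ii) and (iii), $f$ is bounded away from $0$ and $1$ near the origin. So for small $\|x\|$,
$$\operatorname{KL}(\mathbb P_x,\mathbb P_{\Gamma x})\le Cn\|W_x-W_{\Gamma x}\|_{L^2(\mu)}^2.$$
For (ii), let $\Gamma$ rotate the first two coordinates by the angle $c'n^{-1/2}$. Take $\Omega=\{\|x\|\le u,\ x_1^2+x_2^2\ge u^2/4\}$, with $u$ small and fixed.

For (iii), take $\Gamma=-\mathrm{Id}$ and $\Omega=\{u/2\le\|x\|\le u\}$, with $u=c'n^{-1/(2k)}$. Here $n\mu(\Omega)\to\infty$ because $2k>d$.

For small $c'$, Pinsker's inequality gives the required total variation bound in both cases. The quantity $\delta^2\mu(\Omega)$ is of order $n^{-1}$ in (ii) and $n^{-(d+2)/(2k)}$ in (iii). ∎

### Proof of Proposition 4

(i) The Gegenbauer coefficients of a smooth function decay faster than any power, so the regularity assumption holds. For $j\ge1$, Rodrigues' formula and an integration by parts give
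$$\lambda_j^*=\frac1{2\gamma_\nu+1}\int f'(t)\,(1-t^2)\,P_{j-1}^{\gamma_\nu+1}(t)\,d\pi_\nu(t).$$
For $j\ge2$ we have $|P_{j-1}^{\gamma_\nu+1}|<1$ on $(-1,1)$, so $|\lambda_j^*|<\lambda_1^*$. Also $\lambda_0^*-\lambda_1^*=\int f(t)(1-t)\,d\pi_\nu>0$. Since $\lambda_j^*\to0$, it follows that $\Delta^*>0$. If $f$ is constant near $0$, then $\tau>0$ and Theorem 3(i) applies.

(ii) Spherical symmetry gives $\mathbb E[f(\langle x,Y\rangle)Y]=(c_1+c_2\|x\|^2)x$ with $c_2>0$. By the law of large numbers, in probability,
$$\Big\|\frac An\mathcal G^*-\mathcal G^*\frac An\Big\|_F^2\to c_2^2\,\mathbb E\big[(r_1^2-r_2^2)^2\langle X_1,X_2\rangle^2\big]>0.$$
If $H$ commutes with $A$, the left side is at most $4\|H-\mathcal G^*\|_F^2$, because $\|A/n\|_{op}\le1$. ∎
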